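# When Pivot Skipping Is Exact in Interior-Point Algorithms for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many interior-point codes solve their normal equations by a Cholesky factorization that keeps a fixed ordering and skips pivots below a threshold $\epsilon$. The standard analysis treats one step and supports an accuracy of about $\epsilon^{1/2}$. We analyze whole runs that have bounded primal iterates, stay in a wide neighborhood of the central path, and make steady progress. The problem must be solvable, with a nonzero right-hand side and a matrix of full row rank without zero columns, but it may be degenerate.

Suppose that the positive primal components of some strictly complementary solution exceed $\epsilon^{1/2}$ by a certain factor. Then, in exact arithmetic and with $\epsilon$ fixed, the dual iterates converge to an exact solution. If the late centering terms are small, the primal iterates approach the solution set too. Conversely, convergence is impossible without such a solution. The two thresholds agree up to a polynomial in the dimension, a condition number of the matrix, and parameters describing the scaling and the run.

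The positive results extend to floating-point arithmetic. We give a path-following method that meets all the conditions on the run and attains accuracy $O(\mathbf u)$ on each fixed problem when the unit roundoff $\mathbf u$ is small. For totally unimodular constraints with integer right-hand side $b$, its factorizations need only $O(\log(2n\|b\|_1))$ significant bits, whatever the cost vector.

**Key words.** interior-point algorithms, modified Cholesky factorization, degeneracy, attainable accuracy, mixed precision

**AMS subject classifications.** 65F05, 65G50, 90C05, 90C51

## 1. Introduction

Most of the work in an interior-point code for linear programming goes into factoring matrices $AD^2A^T$, where $A$ is the constraint matrix and $D$ is a diagonal matrix that changes at every iteration. The elimination order is chosen once, to preserve sparsity. On degenerate problems these matrices can become numerically singular, and the usual response is to skip each pivot that is smaller than $\epsilon$ times the largest diagonal entry. A skipped pivot removes an equality constraint from the Newton equations and freezes its multiplier.

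Wright [20] analyzed one step computed in this way. He assumed asymptotic estimates for the current iterate, a bound on the inverse of the computed factor, and an empirically observed bound on the computed step. His error bounds are best when the duality measure $\mu$ is about $\epsilon^{1/2}$. With $\epsilon$ a multiple of the unit roundoff $\mathbf u$, they suggest stopping at $\mu\approx\mathbf u^{1/2}$. Wei [18] also uses an error analysis of the search direction to explain the customary tolerance of $10^{-8}$.

However, if $A$ has full rank and the iterates are bounded, no pivot is skipped until $\mu$ is of order $\epsilon^{1/2}$ (see section 6.3). The recommended stopping point is thus roughly where skipping begins, and the tables in [20] show several more digits being gained after it. This leaves a basic question open. What does the method converge to if it goes on dropping constraints?

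We show that $\epsilon^{1/2}$ is the size of the smallest positive primal component that the method can resolve. If the solution has no components near or below that size, the threshold does not limit the accuracy at all.

To be more specific, let $\sigma_p$ and $\sigma_d$ be lower bounds on the positive primal and dual slack components of a strictly complementary solution. Let the factorization and triangular solves have unit roundoff $\mathbf u_f$, and all other operations $\mathbf u\le \mathbf u_f$. We consider the *admissible* runs defined in section 2. Constants $C$ are polynomial in the dimension, a condition number of $A$, and the parameters of the scaling and the run. We assume $\epsilon\ge C\mathbf u_f$.

1. If $\sigma_p\ge C\epsilon^{1/2}$, the dual residual and dual objective error are at most $C\mu$. For bounded dual iterates this holds until $\mu$ is of order $\mathbf u$. When $\mathbf u=0$, the dual iterates converge to an exact solution although $\epsilon$ and $\mathbf u_f$ stay fixed. No condition is placed on $\sigma_d$ (Theorem 5.4).
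2. If the late centering terms are also small, the distance to the primal solution set is at most $C(\mu/\sigma_d+\mathbf u_f/\sigma_p)$. The threshold does not appear in this bound (Theorem 5.5).
3. If $\mathbf u=0$ and the primal residual tends to zero, then the problem has a strictly complementary solution with $\sigma_p\ge\epsilon^{1/2}/C$ (Theorem 5.6).
4. Under the condition in item 1, a simple infeasible path-following method, started at a sufficiently large point, has all the properties required in items 1 and 2 in floating-point arithmetic. It reaches accuracy $O(\mathbf u)$ in $O(n^2\log(1/\mathbf u))$ iterations when $\mathbf u_f=\mathbf u$ (section 6).

The difficulty is that a step can violate the dropped constraints by an amount of order $\epsilon^{1/2}$, and the set of dropped constraints can change from step to step. We first compare the iterates with weighted centers of the original problem, which keeps their large components from collapsing. We then show that small components decrease whichever pivots are skipped. Finally, once a component is well below $\epsilon^{1/2}$, all the remaining dual steps together are too short to halve its slack, so it is driven to zero. This last effect produces both exact convergence and its converse.

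Our linear algebra rests on the bound for scaled pseudoinverses due to Dikin [7], Stewart [16], and Todd [17]. Hough and Vavasis [13] used this bound to analyze a stable weighted least squares algorithm that requires pivoting. Goldfarb and Scheinberg [9] proved uniform bounds on the Cholesky factors arising in interior-point methods, and Lemma 3.2 is in the same spirit. The quantities $\sigma_p,\sigma_d$ and the orthogonality argument that separates large from small components are familiar from Ye [21] and Güler and Ye [11].

Other work obtains accuracy through the design of the method. Cucker and Peña [5] increase the precision during the run. Gleixner and Steffy [8] and Dadush, Natura, and Végh [6] obtain exact solutions by solving a sequence of linear programs approximately. Becker, Karrenbauer, and Mehlhorn [2] contract and delete arcs in network problems. The step equations are reformulated in [1, 10], and regularized and solved iteratively in [4]. Our results concern a single run with the ordinary normal equations and no refinement.

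**Notation.** Norms are Euclidean unless marked otherwise. We write $\mathbf 1$ for the vector of ones, $X=\operatorname{diag}(x)$, and $S=\operatorname{diag}(s)$. The submatrix of $M$ with rows $I$ and columns $K$ is $M_{IK}$, and a dot in place of an index set means all indices.

Section 2 introduces a parameter $\Gamma\ge2$. The letter $C$ stands for $\Gamma^a$, where $a$ is an absolute constant that may change between occurrences, and $O_\Gamma(t)$ is a quantity of norm at most $Ct$. Numbered constants are fixed constants of this form. The constant $C_0$ in our hypotheses is chosen last and is sufficiently large. No other constant depends on it unless we say so.

## 2. Primal-dual algorithms and admissible runs

Consider the pair of problems

$$
\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^T\pi: A^T\pi+s=c,\ s\ge0\}. \tag{2.1}
$$

Throughout, $A\in\mathbb R^{m\times n}$ has full row rank and no zero column, $b\ne0$, and solutions exist. Strictly feasible points need not exist. We denote the primal solution set by $\mathcal X^*$ and the optimal partition by $(\mathcal B,\mathcal N)$. Thus a strictly complementary solution has $x_i^*>0$ exactly on $\mathcal B$ and $s_i^*>0$ exactly on $\mathcal N$; see [19].

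Multiplying $A$, $b$, and $c$ by positive scalars only rescales the iterates, and it does not affect relative error bounds. For the analysis we therefore take $\|A\|=1$. Define

$$
\chi=\max\{\|F^{-1}\|: F\text{ is a nonsingular square submatrix of }A\}\ \ge 1. \tag{2.2}
$$

At an iterate with $(x,s)>0$, put

$$
r_b=Ax-b,\qquad r_c=A^T\pi+s-c,\qquad r_{xs}=XS\mathbf 1+w,\qquad D^2=XS^{-1}.
$$

The search direction is computed from

$$
\begin{aligned}
AD^2A^T\Delta\pi&=-r_b-AD^2r_c+AS^{-1}r_{xs},\\
\Delta s&=-r_c-A^T\Delta\pi,\\
\Delta x&=-S^{-1}(r_{xs}+X\Delta s),
\end{aligned} \tag{2.3}
$$

and the next iterate is $(x,\pi,s)+\alpha(\Delta x,\Delta\pi,\Delta s)$. The vector $w$ contains any centering and corrector terms. The first equation is always solved by the pivot-skipping procedure of section 3, with a fixed threshold $\epsilon\in(0,1/4]$.

We use the standard relative error model of arithmetic [12], without overflow or underflow. Forming $AD^2A^T$, factoring it, and solving the triangular systems are done with unit roundoff $\mathbf u_f$. All other operations have unit roundoff $\mathbf u\le\mathbf u_f$. A value of zero means exact arithmetic. Residuals are recomputed at each iterate. We reserve $r_b,r_c$ for their exact values and write $\hat r_c$ for the computed dual residual.

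**Definition 2.1.** A finite or infinite run of computed iterates $(x^k,\pi^k,s^k)$, with $(x^k,s^k)>0$, is *admissible with parameter* $\Gamma$ if there are numbers $\mu_k$, with $\mu_0=1$, for which the following conditions hold. The data and starting point satisfy

$$
\Gamma\ge\max(2,n,\chi),\qquad \Gamma^{-1}\le\|b\|\le\Gamma,\qquad \|c\|,\|\pi^0\|,\|s^0\|\le\Gamma. \tag{2.4}
$$

Each iterate satisfies

$$
\Gamma^{-1}\mu_k\le x_i^ks_i^k\le\Gamma\mu_k\quad(1\le i\le n),\qquad \|x^k\|\le\Gamma. \tag{2.5}
$$

Each step satisfies

$$
\|w^k\|\le\Gamma\mu_k,\qquad \Gamma^{-1}\le\alpha_k\le1,\qquad \Gamma^{-1}\le\mu_{k+1}/\mu_k\le1-\Gamma^{-1}. \tag{2.6}
$$

Finally, for all $l\le k$,

$$
\prod_{j=l}^{k-1}(1-\alpha_j)\le\Gamma\mu_k/\mu_l. \tag{2.7}
$$

Typically $\mu_k=(x^k)^Ts^k/n$. Condition (2.7) says that the nominal reduction of infeasibility keeps pace with the reduction of the gap. The definition assumes nothing about the actual reduction of the residuals, the accuracy of the steps, or which pivots are skipped.

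Our positive results use the following assumption.

**Assumption 2.2.** There are a strictly complementary solution $(x^*,\pi^*,s^*)$ with $\|x^*\|,\|s^*\|\le\Gamma$ and numbers $\sigma_p,\sigma_d\in(0,1]$ such that

$$
x_i^*\ge\sigma_p\ \ (i\in\mathcal B),\qquad s_i^*\ge\sigma_d\ \ (i\in\mathcal N),\qquad C_0\mathbf u_f\le\epsilon\le(\sigma_p/C_0)^2 .
$$

The number $\sigma_d$ may be arbitrarily small compared with $\epsilon$ and $\mathbf u_f$.

## 3. Pivot skipping in exact arithmetic

In this section and the next, $D$ is any positive diagonal matrix. Put

$$
M=AD^2A^T,\qquad \omega=\|D\|^2,\qquad \beta=\max_jM_{jj}.
$$

Every column of $A$ has an entry of magnitude at least $1/\chi$, so $\omega/\chi^2\le\beta\le\omega$.

The procedure **modchol** of [20] examines the indices $j=1,\dots,m$ in order. If the current $j$th diagonal entry is at most $\epsilon\beta$, it deletes row and column $j$ from the unreduced matrix. Otherwise it performs an ordinary Cholesky step. Let $K$ be the set of accepted indices. Given a right-hand side $r$, the procedure solves $M_{KK}z_K=r_K$ and sets the other components of $z$ to zero. The ordering of the rows is arbitrary.

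We begin with the known bound on scaled pseudoinverses [7, 16, 17].

**Lemma 3.1.** *If $F$ is a submatrix of $A$ with full row rank and $W$ is positive diagonal, then $\|(FWF^T)^{-1}FW\|\le\chi$. In particular, $\|F^Tz\|\ge\|z\|/\chi$ for all $z$.*

*Proof.* By Cramer's rule and the Cauchy–Binet formula, $(FWF^T)^{-1}FWg$ is a convex combination of the vectors $F_{\cdot I}^{-T}g_I$, where $F_{\cdot I}$ ranges over the nonsingular square column submatrices [3]. For the last claim take $W=I$. ∎

For any $K\subseteq\{1,\dots,m\}$, let $H$ be $M_{KK}^{-1}$ padded with zeros to order $m$. Then

$$
P=DA^THAD
$$

is the orthogonal projector onto the span of the rows of $AD$ indexed by $K$. Put $K_j=K\cap\{1,\dots,j-1\}$. Let $g_j$ minimize $z^TMz$ among vectors supported on $K_j\cup\{j\}$ with $z_j=1$, and let $p_j$ be the minimum. Thus $(Mg_j)_{K_j}=0$, and $p_j$ is the exact pivot at stage $j$ when the indices $K_j$ have been accepted.

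To leave room for roundoff, we call $K$ an *$\epsilon$-selection* if

$$
p_j\ge\epsilon\beta/2\quad(j\in K),\qquad p_j\le2\epsilon\beta\quad(j\notin K).
$$

Such a set is nonempty because $2\epsilon<1$.

**Lemma 3.2.** *For every $K$,*

$$
\|g_j\|\le2\chi,\qquad H=\sum_{j\in K}\frac{g_jg_j^T}{p_j},\qquad \|HAD^2\|\le\chi,\qquad \|HAD\|=\|H\|^{1/2}. \tag{3.1}
$$

*If $K$ is an $\epsilon$-selection and $\tau=(\omega\|H\|)^{1/2}$, then*

$$
1\le\tau^2\le8m\chi^4/\epsilon,\qquad \|AD(I-P)\|\le(2m\epsilon\omega)^{1/2}, \tag{3.2}
$$

*and the rows of $AD(I-P)$ indexed by $K$ vanish.*

*Proof.* With $F=A_{K_j\cdot}$, the $K_j$ part of $g_j$ is $-(FD^2F^T)^{-1}FD^2A_{j\cdot}^T$. Lemma 3.1 therefore gives the first and third claims in (3.1). The vectors $g_j$, $j\in K$, form an $M$-orthogonal basis of the vectors supported on $K$, which gives the second. The fourth follows from $HMH=H$.

The upper bound on $\tau$ follows from (3.1) and $\beta\ge\omega/\chi^2$. The lower bound follows from $\|M\|\le\omega$. Finally, the norm of row $j$ of $AD(I-P)$ is the distance from row $j$ of $AD$ to the span of the accepted rows. This distance is zero if $j\in K$ and at most $p_j^{1/2}$ otherwise. ∎

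## 4. The effect of roundoff on the factorization

Roundoff may change which pivots are skipped. The next lemma shows that the computed set still has the properties we need. It requires no gap in the spectrum of $M$.

**Lemma 4.1.** *Suppose that $\Gamma\ge\max(2,n,\chi)$ and $C_0\mathbf u_f\le\epsilon$. Then the set $K$ computed by **modchol** is an $\epsilon$-selection for the exact matrix $M$. The computed solution vanishes outside $K$ and satisfies*

$$
(M_{KK}+E)z_K=r_K,\qquad \|E\|\le C\mathbf u_f\omega. \tag{4.1}
$$

*Proof.* The computed matrix is $\hat M=M+O_\Gamma(\mathbf u_f\omega)$. Suppose that the selection inequalities hold before stage $j$, and put $J=K_j$. By (3.1), applied to $J$, we have $\|M_{JJ}^{-1}\|\le C/(\epsilon\omega)$. If $J$ is empty, the terms involving it below are absent.

A skipped stage does not change the other rows and columns. Hence the operations on $J\cup\{j\}$ are those of ordinary Cholesky factorization. Let $L$ be the computed factor on $J$, and let $\ell^T$ be the computed row $j$ in those columns. The standard backward error bounds [12, Theorems 8.5 and 10.3] give

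$$
|LL^T-\hat M_{JJ}|\le C\mathbf u_f|L||L|^T,\qquad (L+\delta L)\ell=\hat M_{Jj},\qquad |\delta L|\le C\mathbf u_f|L|.
$$

Taking traces in the first bound shows that $\|L\|_F^2\le C\omega$. Thus

$$
G=(L+\delta L)(L+\delta L)^T=M_{JJ}+O_\Gamma(\mathbf u_f\omega),
$$

and $G\succeq M_{JJ}/2$ when $C_0$ is large. It follows that

$$
\|\ell\|^2=\hat M_{Jj}^TG^{-1}\hat M_{Jj}\le4M_{jj}+4\|M_{JJ}^{-1}\|\,\|\hat M-M\|^2\le C\omega .
$$

The computed pivot is therefore $\hat p_j=\hat M_{jj}-\|\ell\|^2+O_\Gamma(\mathbf u_f\omega)$. In other words, it is the exact Schur complement of $G$ in a matrix that differs from the principal submatrix of $M$ on $J\cup\{j\}$ by a symmetric matrix $E'=O_\Gamma(\mathbf u_f\omega)$.

Replacing the last basis vector by $g_j$ does not change this Schur complement. Since $(Mg_j)_J=0$, we obtain

$$
\hat p_j-p_j=g_j^TE'g_j-(E'g_j)_J^TG^{-1}(E'g_j)_J=O_\Gamma(\mathbf u_f\omega).
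$$

This difference is at most $\epsilon\beta/4$ in magnitude, as is the error in the computed threshold. The selection inequality at stage $j$ follows, completing the induction.

The solution is computed by an ordinary Cholesky solve on $K$, so (4.1) is the usual backward error bound [12, Theorem 10.4]. Rounding $r$ to the lower precision multiplies it by a diagonal matrix $I+O_\Gamma(\mathbf u_f)$, which can be absorbed in $E$. ∎

## 5. Application to a whole run

In sections 5.1–5.3 we assume (2.4) and Assumption 2.2.

### 5.1. Estimates for one step

Call an iterate *regular* if it satisfies (2.5) with $\mu\le1$ and

$$
\|X^{-1}x^*\|\le\Gamma^{13},\qquad \|r_c\|,\|\hat r_c\|\le\Gamma^4\mu . \tag{5.1}
$$

We shall prove by induction that the iterates are regular. The exponents are fixed in advance so that constants cannot grow during the induction.

At a regular iterate, $\|x\|_\infty\ge\Gamma^{-13}\|x^*\|\ge\Gamma^{-13}\|b\|$. Since $D_{ii}^2=x_i^2/(x_is_i)$, we have

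$$
1/(C\mu)\le\omega\le C/\mu. \tag{5.2}
$$

Put $V=(XS)^{1/2}$ and

$$
y=D^{-1}x^*-D\hat r_c+V^{-1}w. \tag{5.3}
$$

Because $b=Ax^*$, the first right-hand side in (2.3), with $\hat r_c$ in place of $r_c$, equals $ADy$.

Define a *reference step* by using the computed $K$ and $\hat r_c$ but making no other rounding errors. Substitution in (2.3) gives

$$
\begin{aligned}
\widetilde{\Delta\pi}&=HADy,\\
D\widetilde{\Delta s}&=-D\hat r_c-Py,\\
D^{-1}\widetilde{\Delta x}&=D^{-1}(x^*-x)-(I-P)y.
\end{aligned} \tag{5.4}
$$

From now on, $(\Delta x,\Delta\pi,\Delta s)$ denotes the computed step.

**Lemma 5.1.** *At a regular iterate with $\|w\|\le\Gamma\mu$, the following estimates hold.*

(a) $\|X^{-1}(\Delta x-\widetilde{\Delta x})\|+\|S^{-1}(\Delta s-\widetilde{\Delta s})\|\le C\mathbf u_f/\epsilon$ *and* $\|X^{-1}\Delta x\|+\|S^{-1}\Delta s\|\le C$.

(b) $\|A\Delta x+r_b\|\le C\epsilon^{1/2}$ *and* $\|(A\Delta x+r_b)_K\|\le C\mathbf u_f\tau$.

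(c) $\|\Delta\pi\|+\|\Delta s\|\le C\tau\mu\le C\mu\epsilon^{-1/2}$.

(d) $\|\Delta\pi\|\le C(1+\|s\|)$ *and* $\|A^T\Delta\pi+\Delta s+\hat r_c\|\le C\mathbf u(1+\|s\|)$.

(e) *If $\|w\|\le\frac12\min_jx_js_j$, then for every $i$,*

$$
\max\left(\left|\frac{\Delta s_i}{s_i}\right|,\ \left|1+\frac{\Delta x_i}{x_i}\right|\right)\le\frac12+C\frac{x_i}{\sigma_p}+C\frac{\mathbf u_f}{\epsilon}.
$$

*Proof.* We first treat the reference step. Since $D^{-1}x^*=VX^{-1}x^*$, (5.1) and (5.2) give $\|y\|\le C\mu^{1/2}$. Using $S^{-1}=V^{-1}D$ and $X^{-1}=V^{-1}D^{-1}$ in (5.4), we find

$$
\|X^{-1}\widetilde{\Delta x}\|+\|S^{-1}\widetilde{\Delta s}\|\le C,\qquad \|\widetilde{\Delta\pi}\|\le\|H\|^{1/2}\|y\|\le C\tau\mu.
$$

Also, $A\widetilde{\Delta x}+r_b=-AD(I-P)y$. By Lemmas 3.2 and 4.1, this vector vanishes on $K$ and has norm at most $C\epsilon^{1/2}$.

Now include roundoff. The vectors $x$, $b$, $D^2\hat r_c$, and $S^{-1}w$ have norm at most $C$. The computed right-hand side is therefore $ADy+e$, with $e=O_\Gamma(\mathbf u)$. By (4.1), with $E$ padded by zeros,

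$$
\Delta\pi=\widetilde{\Delta\pi}+Hh,\qquad h=e-E\Delta\pi.
$$

We have $\|H\|\le C\tau^2\mu$ and $\|H\|\|E\|\le C\mathbf u_f/\epsilon\le1/2$. Hence $\|\Delta\pi\|\le C\tau\mu$ and $\|h\|\le C\mathbf u_f\tau$.

The two remaining substitutions give

$$
\Delta s=-\hat r_c-A^T\Delta\pi+e_s,\qquad \Delta x=-x-S^{-1}w-D^2\Delta s+Xe_x,
$$

where

$$
\|e_s\|\le C\mathbf u(\mu+\|\Delta\pi\|)\le C\mathbf u\tau\mu,\qquad \|e_x\|\le C\mathbf u(1+\|S^{-1}\Delta s\|).
$$

This proves (c). Next,

$$
\|S^{-1}(\Delta s-\widetilde{\Delta s})\|\le\|V^{-1}\|\,\|H\|^{1/2}\|h\|+\|S^{-1}e_s\|\le C\mathbf u_f\tau^2,
$$

and $X^{-1}(\Delta x-\widetilde{\Delta x})=-S^{-1}(\Delta s-\widetilde{\Delta s})+e_x$. These relations prove (a). The bound $\|D^2A^TH\|\le\chi$ gives

$$
\Delta x-\widetilde{\Delta x}=D^2A^THh-D^2e_s+Xe_x=O_\Gamma(\mathbf u_f\tau).
$$

Since $\mathbf u_f\tau\le C\epsilon^{1/2}$, we obtain (b).

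By (a), $\|A^T\Delta\pi\|\le\|\hat r_c\|+\|\Delta s\|+\|e_s\|\le C(1+\|s\|)$. Lemma 3.1 and the first bound on $e_s$ now give (d).

For (e), put $f=D^{-2}x^*-\hat r_c$. For $i\in\mathcal B$,

$$
(D^{-2}x^*)_i=\frac{x_is_i}{x_i^*}\left(\frac{x_i^*}{x_i}\right)^2\le\frac{C\mu}{\sigma_p},
$$

and the other components of $D^{-2}x^*$ vanish. Thus $\|f\|\le C\mu/\sigma_p$. By (3.1), the vector $t=S^{-1}(\hat r_c+A^THAD^2f)$ satisfies

$$
|t_i|\le C\mu/(\sigma_ps_i)\le Cx_i/\sigma_p.
$$

The reference step can be written as

$$
S^{-1}\widetilde{\Delta s}=-V^{-1}PV^{-1}w-t,\qquad \mathbf 1+X^{-1}\widetilde{\Delta x}=-V^{-1}(I-P)V^{-1}w+t.
$$

Each term containing $w$ has norm at most $\|w\|/\min_jx_js_j\le1/2$. Combining this with (a) proves (e). ∎

By (a), the rounded update satisfies

$$
x_i^+=x_i+\alpha\Delta x_i+O_\Gamma(\mathbf ux_i),\qquad s_i^+=s_i+\alpha\Delta s_i+O_\Gamma(\mathbf us_i). \tag{5.5}
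$$

### 5.2. Accumulated errors and dual convergence

Put $\nu_k=\prod_{j<k}(1-\alpha_j)$. Without skipping or roundoff, the residuals at iterate $k$ would be $\nu_k$ times the initial residuals. The next lemma bounds the departure from this rule. None of its constants depends on $R$.

**Lemma 5.2.** *Let $R\ge1$. Suppose that, for every $j<k$, iterate $j$ is regular, $\|s^j\|\le R$, and step $j$ satisfies (2.6). Suppose also that $\mu_k\ge C_0R\mathbf u$. Then*

$$
\|r_b^k-\nu_kr_b^0\|\le C\epsilon^{1/2},\qquad \|r_c^k-\nu_kr_c^0\|+\|\hat r_c^k-r_c^k\|\le\mu_k/2. \tag{5.6}
$$

*Moreover, for all $i$ and all $l\le k$,*

$$
\tfrac34s_i^l-C_1\mu_l\epsilon^{-1/2}\le s_i^k\le2s_i^l+C_1\mu_l\epsilon^{-1/2}. \tag{5.7}
$$

*Proof.* Lemma 5.1(b), (5.5), and $\alpha_j\ge1/\Gamma$ give

$$
r_b^{j+1}=(1-\alpha_j)r_b^j+\alpha_j\delta^j,\qquad \|\delta^j\|\le C\epsilon^{1/2},\qquad \|\delta^j_K\|\le C\mathbf u_f\tau, \tag{5.8}
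$$

where $K$ and $\tau$ belong to step $j$. Thus $r_b^k-\nu_kr_b^0$ is a convex combination of zero and the vectors $\delta^j$. This proves the first bound.

For $j<k$, Lemma 3.1 gives $\|\pi^j\|\le\chi(\|r_c^j\|+\|s^j\|+\|c\|)\le CR$. By Lemma 5.1(a,d), the dual steps and the dual iterate at index $k$ also have norm at most $CR$. Consequently, every evaluation of the dual residual has error $O_\Gamma(R\mathbf u)$, and

$$
r_c^{j+1}=(1-\alpha_j)r_c^j+\alpha_jO_\Gamma(R\mathbf u).
$$

The same convexity argument bounds the second expression in (5.6) by $CR\mathbf u\le\mu_k/2$.

Finally, Lemma 5.1(c) and (5.5) give

$$
|s_i^{j+1}-s_i^j|\le C\mathbf us_i^j+C\mu_j\epsilon^{-1/2}.
$$

By (2.6), $\sum_{j=l}^{k-1}\mu_j\le\Gamma\mu_l$ and $k\le\Gamma/\mu_k$. Hence $k\mathbf u\le\Gamma/C_0$, so $(1-C\mathbf u)^k\ge3/4$ and $(1+C\mathbf u)^k\le2$. Iterating the last display proves (5.7). ∎

The primal error in (5.6) may be much larger than $\mu_k$. To control its effect, we use an elementary consequence of Lemma 3.1: a weighted center is a Lipschitz function of the right-hand side, with a constant independent of the weights.

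**Lemma 5.3.** *Let $F$ be a submatrix of $A$ with full row rank, and let $x,s,\bar x$ be positive vectors of matching dimension. There are positive vectors $x',s'$ such that*

$$
Fx'=F\bar x,\qquad s'-s\in\operatorname{range}F^T,\qquad x_i's_i'=x_is_i\ \text{ for all }i,
$$

*and $\|x-x'\|\le\chi\|F(x-\bar x)\|$.*

*Proof.* The function $s^Tz-\sum_ix_is_i\log z_i$ has compact sublevel sets in the open positive orthant. Let $x'$ minimize it subject to $Fz=F\bar x$, and put $s_i'=x_is_i/x_i'$. The optimality condition is $s'-s\in\operatorname{range}F^T$.

With $W=X'S^{-1}$ we have $x-x'=W(s'-s)\in\operatorname{range}(WF^T)$. Hence

$$
x-x'=WF^T(FWF^T)^{-1}F(x-\bar x),
$$

and Lemma 3.1 applies. ∎

**Theorem 5.4.** *Consider an admissible run under Assumption 2.2. If $\mathbf u>0$, suppose that $\|s^k\|\le R$ and $\mu_k\ge C_0R\mathbf u$ throughout the run, for some $R\ge1$. Then every iterate is regular, and*

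$$
x_i^k\ge\Gamma^{-13}x_i^*\quad(i\in\mathcal B),\qquad x_i^k\le C\left(\frac{\mu_k}{s_i^*}+\epsilon^{1/2}\right)\quad(i\in\mathcal N), \tag{5.9}
$$

$$
\|r_b^k\|\le C(\mu_k+\epsilon^{1/2}),\qquad \|r_c^k\|+|b^T\pi^k-c^Tx^*|\le C\mu_k. \tag{5.10}
$$

*If $\mathbf u=0$ and the run is infinite, then $(\pi^k,s^k)$ converges to an exact dual solution.*

*Proof.* Suppose that all iterates before $k$ are regular, and drop the index $k$. Lemma 5.2 applies; when $\mathbf u=0$, take for $R$ any bound on the preceding iterates. Since $\nu\le\Gamma\mu$ and $\|r_c^0\|\le3\Gamma$, it gives

$$
\|r_c\|,\|\hat r_c\|\le(3\Gamma^2+1)\mu\le\Gamma^4\mu.
$$

Define the positive vector

$$
\bar x=(1-\nu)x^*+\nu x^0+\min(\mu,\epsilon^{1/2})\mathbf 1 .
$$

From (2.4) and (2.5), $x_i^0\ge\Gamma^{-2}$. It follows that

$$
\bar x\ge\Gamma^{-3}x^*,\qquad \|\bar x\|\le2\Gamma,\qquad \bar x^Ts^*\le2\Gamma^3\mu.
$$

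By (5.6), $\|A(x-\bar x)\|\le C\epsilon^{1/2}$. Lemma 5.3 with $F=A$ therefore yields $x',s'$ with

$$
\|x-x'\|\le C\epsilon^{1/2}\le\tfrac12\Gamma^{-12}\sigma_p. \tag{5.11}
$$

In particular, $\|x'\|\le2\Gamma$.

The vector $x'-\bar x$ lies in the null space of $A$, while $s'-s^*-r_c$ lies in the range of $A^T$. Their orthogonality gives

$$
\begin{aligned}
(x')^Ts^*+\bar x^Ts'&=x^Ts+\bar x^Ts^*-(x'-\bar x)^Tr_c\\
&\le(\Gamma^2+2\Gamma^3+4\Gamma^5)\mu\le\Gamma^8\mu .
\end{aligned}
$$

Both terms on the left are nonnegative, and $s_i'\ge\mu/(\Gamma x_i')$. Hence

$$
\sum_i x_i^*/x_i'\le\Gamma^{12},\qquad x_i'\le\Gamma^8\mu/s_i^*\quad(i\in\mathcal N).
$$

By (5.11), $x_i\ge x_i'/2$ for $i\in\mathcal B$, so $\sum_ix_i^*/x_i\le\Gamma^{13}$. This proves regularity, completes the induction, and gives (5.9).

The residual bounds in (5.10) follow from (5.6). For the objective, use

$$
b^T\pi-c^Tx^*=(x^*)^T(r_c-s),\qquad 0\le(x^*)^Ts\le\Gamma\mu\sum_ix_i^*/x_i.
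$$

When $\mathbf u=0$, the dual steps are summable by Lemma 5.1(c). The dual iterates then converge, and their limit is feasible and optimal by (5.10). ∎

Once $\mu_k\le\epsilon^{1/2}\sigma_d$, the two bounds in (5.9) are separated, so the primal iterate reveals the optimal partition. The only restriction on centering so far is (2.6).

### 5.3. Primal convergence

We now remove the terms $\epsilon^{1/2}$ from (5.9) and (5.10). For this we require

$$
\|w^k\|\le\tfrac12\min_ix_i^ks_i^k\qquad\text{whenever }\mu_k\le\epsilon^{1/2}. \tag{5.12}
$$

For small $\epsilon$, this is weaker than the condition $w=O(\mu^2)$ used in [20].

Let $K_*$ be the set of indices $j$ for which row $j$ of $A_{\cdot\mathcal B}$ is not a linear combination of the preceding rows. Thus $|K_*|=\operatorname{rank}A_{\cdot\mathcal B}$.

**Theorem 5.5.** *Suppose that the hypotheses of Theorem 5.4 and condition (5.12) hold. Then every iterate has the following properties.*

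(a) *For $i\in\mathcal N$, we have $s_i^k\ge s_i^*/C$ and $x_i^k\le C\mu_k/s_i^*$.*

(b) *The accepted set contains $K_*$. If $\mu_k\le\epsilon^{1/2}\sigma_d/C_2$, it equals $K_*$ and $\tau\le C/\sigma_p$.*

(c) *The primal error satisfies*

$$
\|r_b^k\|\le\operatorname{dist}(x^k,\mathcal X^*)\le C\left(\frac{\mu_k}{\sigma_d}+\frac{\mathbf u_f}{\sigma_p}\right). \tag{5.13}
$$

*Proof.* (a) By (2.5), the two claims are equivalent. Fix $i\in\mathcal N$, and let $l$ be the first index with $\mu_l\le\epsilon^{1/2}s_i^*/\Gamma$. Up to and including that index, $\mu_k\ge\epsilon^{1/2}s_i^*/\Gamma^2$, so the claims follow from (5.9). This also settles the case in which $l$ does not exist.

Otherwise $x_i^l\le C\epsilon^{1/2}$, and (5.12) applies from step $l$ onward. If $k\ge l$ and $x_i^k\le x_i^l$, the two error terms in Lemma 5.1(e) are at most $C/C_0$. Including the errors in (5.5), we obtain

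$$
x_i^{k+1}\le(1-\alpha_k/4)x_i^k,\qquad s_i^{k+1}\ge(1-3\alpha_k/4)s_i^k. \tag{5.14}
$$

By induction, (5.14) holds for all $k\ge l$. Convexity shows that $(1-\alpha/4)^5\le1-3\alpha/4$ on $[0,1]$, and therefore

$$
s_i^k/s_i^l\ge(x_i^k/x_i^l)^5. \tag{5.15}
$$

Put $\theta=\epsilon^{1/2}/(4\Gamma C_1)$. While $x_i^k>\theta$, (5.15) gives $s_i^k\ge s_i^l/C$. Let $j\ge l$ be the first index with $x_i^j\le\theta$, if there is one. Either $j=l$, or $s_i^j\ge s_i^{j-1}/4$ by (5.14). In both cases $s_i^j\ge s_i^l/C$. Moreover,

$$
s_i^j\ge\frac{\mu_j}{\Gamma\theta}=4C_1\mu_j\epsilon^{-1/2}.
$$

By (5.7), $s_i^k\ge s_i^j/2$ for every later $k$. Since $s_i^l\ge s_i^*/C$, this proves (a).

(b) Let $F=A_{K_*\mathcal B}$, which has full row rank. If $j\in K_*$, then $A_{\cdot\mathcal B}^Tg_j=F^Tz$ for some $z$ with $z_j=1$. Indeed, every earlier row is a combination of rows of $F$ with indices less than $j$. Lemma 3.1 and (5.9) give

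$$
p_j=\|DA^Tg_j\|^2\ge\chi^{-2}\min_{i\in\mathcal B}D_{ii}^2\ge\frac{\sigma_p^2}{C\mu_k}>2\epsilon\beta. \tag{5.16}
$$

By Lemma 4.1, index $j$ is accepted.

If $j\notin K_*$, there is a vector $z$ with $z_j=1$ and $A_{\cdot\mathcal B}^Tz=0$ whose other nonzero entries have indices in $K_*\cap\{1,\dots,j-1\}$. These indices have been accepted, and $\|z\|\le2\chi$ by Lemma 3.1. Using (a), we obtain

$$
p_j\le z^TMz\le4\chi^2\max_{i\in\mathcal N}D_{ii}^2\le C\mu_k/\sigma_d^2.
$$

Since $\beta\ge1/(C\mu_k)$, this is less than $\epsilon\beta/2$ when $\mu_k\le\epsilon^{1/2}\sigma_d/C_2$, for a suitable $C_2$. Then $j$ is skipped. The bound on $\tau$ follows from (3.1), (5.2), and (5.16).

(c) Now let $l$ be the first index with $\mu_l\le\epsilon^{1/2}\sigma_d/C_2$. For $k\le l$, or for all $k$ if there is no such index, (2.6) and (5.10) give $\|r_b^k\|\le C\mu_k/\sigma_d$. For $k>l$, part (b), (5.8), and (2.7) give

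$$
\|(r_b^k)_{K_*}\|\le\Gamma\frac{\mu_k}{\mu_l}\|r_b^l\|+C\frac{\mathbf u_f}{\sigma_p}\le C\left(\frac{\mu_k}{\sigma_d}+\frac{\mathbf u_f}{\sigma_p}\right).
$$

The final bound thus holds for every $k$.

Apply Lemma 5.3 to $F$, $x^k_{\mathcal B}$, $s^k_{\mathcal B}$, and $\bar x=x^*_{\mathcal B}$. It gives $x'>0$ with $Fx'=Fx_{\mathcal B}^*$ and

$$
\|x^k_{\mathcal B}-x'\|\le\chi\left(\|(r_b^k)_{K_*}\|+\|x^k_{\mathcal N}\|\right).
$$

The matrices $F$ and $A_{\cdot\mathcal B}$ have the same null space, so $A_{\cdot\mathcal B}x'=b$. Extended by zeros, $x'$ is therefore a primal solution. Part (a) bounds $\|x^k_{\mathcal N}\|$ by $C\mu_k/\sigma_d$, which proves the second inequality in (5.13). The first follows from $\|A\|=1$. ∎

### 5.4. Necessity of the threshold condition

The last stage in the proof of Theorem 5.5(a) did not use the fact that $i\in\mathcal N$. A sufficiently small component is sent to zero whether or not it ought to vanish. The next theorem makes this precise, without Assumption 2.2 or (5.12).

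**Theorem 5.6.** *Let $\mathbf u=0$ and $C_0\mathbf u_f\le\epsilon$. Consider an infinite admissible run with $\|r_b^k\|\le\|b\|/2$ for all large $k$. Then $(\pi^k,s^k)$ converges to a dual feasible point $(\pi^\infty,s^\infty)$, and each index $i$ satisfies one of the following:*

- *$x_i^k\to0$ and $s_i^\infty>0$;*
- *$x_i^k>\epsilon^{1/2}/C_3$ for all large $k$, and $s_i^\infty=0$.*

*In particular, if $r_b^k\to0$, then (2.1) has a strictly complementary solution with $\|x^*\|\le\Gamma$ and $x_i^*\ge\epsilon^{1/2}/C_3$ for all $i\in\mathcal B$.*

*Proof.* Consider only indices beyond the point at which the residual hypothesis takes effect. Then $\|x\|\ge\|Ax\|\ge\|b\|/2$, so (5.2) holds. Lemmas 3.2 and 4.1 give $\|H\|\le C\mu/\epsilon$.

The last two equations in (2.3) hold exactly. Hence $r_c=\nu r_c^0=O_\Gamma(\mu)$ and

$$
\frac{\Delta x_i}{x_i}+\frac{\Delta s_i}{s_i}=-1-\frac{w_i}{x_is_i}=O_\Gamma(1).
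$$

Both terms on the left exceed $-1/\alpha\ge-\Gamma$, because the next iterate is positive. Each is therefore $O_\Gamma(1)$, and

$$
\|DA^T\Delta\pi\|\le\|D\Delta s\|+\|Dr_c\|\le C\mu^{1/2}.
$$

Since $\Delta\pi$ is supported on $K$,

$$
\|\Delta\pi\|\le\|H\|^{1/2}\|DA^T\Delta\pi\|\le C\mu\epsilon^{-1/2}.
$$

The same bound holds for $\Delta s$. Summing, we see that the dual iterates converge to a feasible point and that $\|s^\infty-s^k\|\le C_4\mu_k\epsilon^{-1/2}$.

Take $C_3=\Gamma^2C_4$. If $x_i^k\le\epsilon^{1/2}/C_3$ at any index under consideration, then $s_i^k\ge2C_4\mu_k\epsilon^{-1/2}$. Thus $s_i^\infty\ge s_i^k/2>0$, and (2.5) forces the $i$th primal component to zero. Otherwise that component stays above $\epsilon^{1/2}/C_3$, and $s_i^\infty=0$.

If $r_b^k\to0$, any limit point of the bounded sequence $x^k$ is feasible and strictly complementary to $s^\infty$. This proves the last claim. ∎

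Suppose, for example, that the primal solution is unique and has a component with $0<x_i^*\le\epsilon^{1/2}/(2C_3)$. In the arithmetic of Theorem 5.6, every infinite admissible run then satisfies

$$
\limsup_{k\to\infty}\|x^k-x^*\|\ge x_i^*. \tag{5.17}
$$

Otherwise the residual hypothesis would hold, and $x_i^k$ would eventually remain in a compact subinterval of $(0,2x_i^*)$. This contradicts both alternatives.

The situation already arises for

$$
A=\frac1{\sqrt2}\begin{bmatrix}1&1\\1&-1\end{bmatrix},\qquad b=A\begin{bmatrix}1\\t\end{bmatrix},\qquad c=\mathbf 1,\qquad t=\frac{\epsilon^{1/2}}{2C_3}.
$$

Thus no limiting accuracy better than order $\epsilon^{1/2}$ can be guaranteed uniformly in $b$, even in exact arithmetic with a fixed orthogonal matrix.

## 6. A complete algorithm and its attainable accuracy

### 6.1. The algorithm

It remains to show that skipping and roundoff do not prevent a method from producing an admissible run. We use a variant of the infeasible path-following methods of Mizuno [14] and Roos [15]. The starting point and the orthogonality argument that bounds the iterates are standard for such methods.

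**Algorithm PF.** Choose positive numbers $\xi\ge\|x^*\|_\infty$ and $\zeta\ge\max(\|s^*\|_\infty,\|c\|_\infty)$. Set

$$
(x^0,\pi^0,s^0)=(\xi\mathbf 1,0,\zeta\mathbf 1),\qquad \mu_0=\xi\zeta,\qquad \alpha_{\min}=10^{-5}n^{-2}.
$$

For $k=0,1,\dots$:

1. Compute the direction (2.3) with $w^k=X^kS^k\mathbf 1-\mu_k\mathbf 1$, using **modchol**.
2. Take any step $\alpha_k\in[\alpha_{\min},0.99]$ for which the new computed iterate has $(x^{k+1},s^{k+1})>0$ and satisfies

$$
\|X^{k+1}S^{k+1}\mathbf 1-\mu_{k+1}\mathbf 1\|\le\mu_{k+1}/3,\qquad \mu_{k+1}=(1-\alpha_k)\mu_k. \tag{6.1}
$$

One can keep $\mu_k$ free of error by selecting $\mu_{k+1}$ as a floating-point number and defining $\alpha_k$ from it. The error in evaluating $\alpha_k$ is then covered by (5.5). Steps in $[\alpha_{\min},2\alpha_{\min}]$ will be shown to need no test, so (6.1) can be checked conservatively for longer ones.

For the analysis, scale the problem so that $\|A\|=\xi=\zeta=1$, and put

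$$
\Gamma=\max(10^5n^2,\ \chi,\ 1/\|b\|). \tag{6.2}
$$

Then (2.4) holds, and $\|x^*\|,\|s^*\|\le\Gamma$. Assumption 2.2 reduces to its inequalities on $\epsilon$.

**Theorem 6.1.** *Suppose that $C_0\mathbf u_f\le\epsilon\le(\sigma_p/C_0)^2$. There is a constant $R$, a fixed power of $\Gamma$, with the following properties. As long as $\mu_k\ge C_0R\mathbf u$, the run of Algorithm PF is admissible, satisfies (5.12), and has $\|s^k\|\le R$. At each such iterate, every step in $[\alpha_{\min},2\alpha_{\min}]$ is acceptable.*

*Consequently, Theorems 5.4 and 5.5 apply to these iterates, and $\mu_k\le\exp(-10^{-5}k/n^2)$.*

*Proof.* The algorithm enforces (2.6), (2.7), and the product bounds in (2.5), with $\nu_k=\mu_k$. It also enforces (5.12), since $\|w^k\|\le\mu_k/3$ and $x_i^ks_i^k\ge2\mu_k/3$. We must bound the iterates and show that a step exists.

Suppose that the claims hold before index $k$. The earlier iterates are regular by Theorem 5.4, so Lemma 5.2 applies at $k$. Drop that index and set

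$$
\bar x=(1-\mu)x^*+\mu\mathbf 1,\qquad \bar s=(1-\mu)s^*+\mu\mathbf 1+(r_c-\mu r_c^0).
$$

Since $r_c^0=\mathbf 1-c$, we have $s-\bar s\in\operatorname{range}A^T$. Complementarity gives $x_i^*+s_i^*\le1$. Together with (5.6), this yields

$$
\max(x_i^*,\mu)\le\bar x_i\le1,\qquad \bar s_i\ge\mu/2,\qquad \bar x^T\bar s\le3n\mu/2.
$$

Lemma 5.3 and (5.6) provide $x',s'$ with $\|x-x'\|\le C_5\epsilon^{1/2}$. Orthogonality of $x'-\bar x$ and $s'-\bar s$ gives

$$
(x')^T\bar s+\bar x^Ts'=x^Ts+\bar x^T\bar s\le3n\mu.
$$

It follows that

$$
\|x'\|_1\le6n,\qquad \|s'\|_1\le3n,\qquad (x^*)^Ts'\le3n\mu,\qquad x_i'\ge\frac{2\bar x_i}{9n}.
$$

Whenever $\bar x_i\ge9nC_5\epsilon^{1/2}$, we have $x_i\ge x_i'/2$ and hence $s_i\le2s_i'$. This applies to every $i\in\mathcal B$. Therefore

$$
\|x\|\le7n\le\Gamma,\qquad (x^*)^Ts\le6n\mu. \tag{6.3}
$$

If $\mu\ge9nC_5\epsilon^{1/2}$, the same comparison applies to all indices and gives $\|s\|\le6n$. Otherwise, let $l$ be the last index with $\mu_l\ge9nC_5\epsilon^{1/2}$, which exists because $\mu_0=1$. Then $\|s^l\|\le6n$ and $\mu_l\le900nC_5\epsilon^{1/2}$, so (5.7) gives

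$$
\|s\|\le12n+900n^{3/2}C_1C_5.
$$

Neither $C_1$ nor $C_5$ depends on $R$. We define $R$ to be a power of $\Gamma$ exceeding this bound. The run is now admissible through index $k$, and iterate $k$ is regular.

We turn to the step. By (5.6), $\|\hat r_c\|_\infty\le3\mu$. Put $\lambda=(3\mu/2)^{1/2}$, so that $\mu\|V^{-1}\|\le\lambda$. From (6.3),

$$
\|D^{-1}x^*\|=\|V^{-1}Sx^*\|\le6n\lambda,\qquad \|D\hat r_c\|=\|V^{-1}X\hat r_c\|\le21n\lambda.
$$

Also $\|V^{-1}w\|\le\lambda/3$ and $\|D^{-1}x\|\le n\lambda$. Hence $\|y\|\le28n\lambda$, and (5.4) gives

$$
\|D\widetilde{\Delta s}\|\le49n\lambda,\qquad \|D^{-1}\widetilde{\Delta x}\|\le35n\lambda.
$$

The componentwise product $q$ of $\widetilde{\Delta x}$ and $\widetilde{\Delta s}$ therefore satisfies $\|q\|\le3000n^2\mu$.

Let $\alpha\in[\alpha_{\min},2\alpha_{\min}]$. The reference step changes each component of $x$ and $s$ by a relative amount at most $74n\alpha<1/2$. By Lemma 5.1(a) and (5.5), the computed $x^+$ and $s^+$ are positive, and

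$$
X^+S^+\mathbf 1-(1-\alpha)\mu\mathbf 1=(1-2\alpha)w+\alpha^2q+O_\Gamma(\mu\mathbf u_f/\epsilon).
$$

The norm of the right-hand side is at most

$$
\frac{(1-\alpha)\mu}{3}-\alpha\mu\left(\frac13-0.06\right)+\frac{C\mu}{C_0}\le\frac{(1-\alpha)\mu}{3}.
$$

Thus (6.1) holds, which completes the induction. ∎

### 6.2. Two consequences

First suppose that one precision is used throughout. We keep the scaling of Theorem 6.1.

**Corollary 6.2.** *Let $\mathbf u_f=\mathbf u>0$ and $C_0\mathbf u\le\epsilon\le(\sigma_p/C_0)^2$. Within $O(n^2\log(1/\mathbf u))$ iterations, Algorithm PF reaches an iterate with*

$$
x^Ts+\|r_c\|+|b^T\pi-c^Tx^*|\le\bar C\mathbf u,
$$

$$
\|r_b\|\le\operatorname{dist}(x,\mathcal X^*)\le\bar C\left(\frac1{\sigma_p}+\frac1{\sigma_d}\right)\mathbf u,
$$

*where $\bar C$ is a fixed power of $\Gamma$, chosen after $C_0$.*

*Proof.* Take the last iterate with $\mu_k\ge C_0R\mathbf u$. It has $\mu_k\le100C_0R\mathbf u$. Apply (2.5), (5.10), and (5.13). ∎

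For each fixed problem, the permitted interval for $\epsilon$ is nonempty when $\mathbf u$ is small enough. Degeneracy alone therefore imposes no barrier at $\mathbf u^{1/2}$.

The second consequence covers assignment, transportation, and minimum-cost flow problems, after redundant rows have been removed. Its statement refers to the unscaled data.

**Corollary 6.3.** *Let $A$ be totally unimodular, let $b$ be an integer vector, and let $c$ be any real vector, subject to the standing assumptions on (2.1). Take $\xi=2\|b\|_1$ and $\zeta>\|c\|_1$. There are positive values of $\epsilon$ and $\mathbf u_f$, depending only on $n$ and $\|b\|_1$, with*

$$
\log(1/\mathbf u_f)=O(\log(2n\|b\|_1)),
$$

*for which Theorem 6.1 applies with every $\mathbf u\le\mathbf u_f$.*

*If $\mathbf u=0$, the dual iterates converge to an exact solution, $x^k_{\mathcal N}\to0$, and the components of $x^k_{\mathcal B}$ stay bounded away from zero. If in addition the primal solution is unique, rounding $x^k$ to the nearest integer vector gives that solution for all large $k$.*

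*Proof.* The primal vertices are integral, with entries at most $\|b\|_1$, and the extreme rays have generators with entries in $\{0,1\}$. For each $i\in\mathcal B$ there is thus an integral solution with $x_i\ge1$ and all entries at most $\xi$. Averaging these solutions gives $x^*$ with $1/n\le x_i^*\le\xi$ on $\mathcal B$.

The slacks at a dual vertex are at most $\|c\|_1$. Averaging the optimal dual vertices and adding small multiples of the optimal rays gives a strictly complementary $s^*$ with $\|s^*\|_\infty\le\zeta$.

After scaling, $\chi\le n^2$ and $\|b\|\ge1/(2n^{3/2})$, so $\Gamma=10^5n^2$. Take

$$
\sigma_p=\frac1{n\xi},\qquad \epsilon=\left(\frac{\sigma_p}{C_0}\right)^2,\qquad \mathbf u_f=\frac{\epsilon}{C_0}.
$$

Theorems 5.4, 5.5, and 6.1 give all the claims except the last. In the original units, (5.13) bounds the limiting primal error by $\xi C\mathbf u_f/\sigma_p=C/(nC_0^3)<1/2$. A unique solution is integral, so rounding recovers it. ∎

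The bound on precision concerns the formation, factorization, and solution of the normal equations. The vector operations still need a precision matched to the final value of $\mu$.

### 6.3. Comments and observations

We first justify the observation in the introduction about when skipping begins. If (2.5) holds and $\|s\|\le R$, then

$$
p_j\ge\lambda_{\min}(M)\ge\frac{\mu}{CR^2},\qquad \beta\le\frac C\mu.
$$

By Lemma 4.1, no pivot is skipped while $\mu\ge CR\epsilon^{1/2}$.

Second, several properties assumed or observed in [20] are conclusions here, under our hypotheses and with constants depending on $\chi$. Lemmas 3.2 and 4.1 bound the inverse of the accepted matrix. Theorem 5.5(b) shows that **modchol** eventually finds the rank of $A_{\cdot\mathcal B}$. From then on, Lemma 5.1(c) gives $\|\Delta\pi\|\le C\mu/\sigma_p$ for the computed step.

Finally, the results have limitations. We have not optimized the powers of $\Gamma$, and $\chi$ can be exponentially large in the input size, so the bounds do not certify the particular thresholds used in double precision codes. We prove admissibility for Algorithm PF; for heuristic methods it remains a hypothesis. We treat the rule that compares every pivot with the largest diagonal entry, and rules with a separate threshold for each row would need further analysis. We do not know whether (5.12) can be omitted from Theorem 5.5. It is not needed for dual convergence, for identifying the optimal partition, or for the converse.
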